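# A Cube Root Law for the Kernel Adatron in Support Vector Machine Classifier Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel Adatron trains a support vector machine (SVM) by sweeping through the multipliers, optimizing one at a time and clipping it at zero. Keerthi, Shevade, Bhattacharyya and Murthy found it far slower than a nearest point algorithm applied to the same problem. We ask what law its error obeys on an ordinary set of $m$ examples stored in random order. The iteration is converted to a discrete conservation law in which the clipping supplies a quadratic flux, as in Burgers' equation. For any bounded kernel, under two mild conditions, the mean squared error of the weight vector over the first $T$ sweeps is at least of order $T^{-2/3}$, until $T$ is of order $m^{3/2}$. For a single feature we find the exact law. The error of the weight, multiplied by $T^{1/3}$, has a scaled Chernoff distribution in the limit, and the dual error is asymptotic to an explicit multiple of $T^{-2/3}$. Relative accuracy $\epsilon$ then costs order $\epsilon^{-3/2}$ sweeps, whereas Gilbert's algorithm needs the equivalent of $O(1/\epsilon)$.

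## 1. Introduction.

The simplest way of training an SVM is to adjust one dual variable at a time. The kernel Adatron[1,8] and the successive overrelaxation method[18] both do this. Keerthi et al.[15] tested such methods against nearest point algorithms. Two of their six methods, the Adatron (SOR_Q) and a minimum norm algorithm (MNA), solve exactly the same problem. Yet in one run on the Checkers data the first used 452 million kernel evaluations and the second 7 million, and many Adatron runs were abandoned. This raises the question studied here. How does the error of the Adatron decay on an ordinary training set, and is it of a worse order than that of a nearest point algorithm?

Let $z_k$ be the feature vector and $y_k=\pm1$ the label of example $k$, and put $a_k=y_kz_k$. The $b^2/2$ term of [15] amounts to including a constant coordinate in $z_k$. With quadratically penalized violations the problems are

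$$\min_w\ P(w)=\tfrac12\|w\|^2+\tfrac C2\sum_k(1-a_k\cdot w)_+^2 \qquad\text{(PRIMAL)}$$

$$\max_{\alpha\ge0}\ D(\alpha)=\sum_k\alpha_k-\tfrac12\Big\|\sum_k\alpha_ka_k\Big\|^2-\tfrac1{2C}\sum_k\alpha_k^2 \qquad\text{(DUAL)}$$

Their solutions satisfy $w^\star=\sum\alpha_k^\star a_k$ and $\alpha_k^\star=C(1-a_k\cdot w^\star)_+$. The common value $D^\star$ is at most $P(0)=Cm/2$. Hence $\|w^\star\|^2\le Cm$ and $\sum(\alpha_k^\star)^2\le C^2m$.

By the *Adatron* we mean the following. Start at $\alpha=0$, and maximize $D$ exactly over $\alpha_1\ge0$, then over $\alpha_2\ge0$, and so on cyclically. A *sweep* is $m$ such iterations. The training set is fixed. It is put in a uniformly random order once, and this order is used in every sweep.

Let $S=\{k:\alpha_k^\star>0\}$ and $\mu_k=|1-a_k\cdot w^\star|$. Let $H_k=Ca_ka_k^T$ for $k\in S$ and $H_k=0$ otherwise. Let $\sigma$ be the largest eigenvalue of $\frac1m\sum H_k$. We make two assumptions, involving a constant $B\ge1$.

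**Assumption A1.** $\|a_k\|\le B$ for all $k$, and $\sigma\ge1/B$.

**Assumption A2.** $\#\{k:\mu_k\le s\}\le B(ms+\sqrt m)$ for all $s\ge0$.

With the $b^2/2$ term we have $\sigma\ge C|S|/m$, so A1 only asks for a bounded kernel and a constant fraction of support vectors. A2 says that the examples do not pile up at the margin.

Under these assumptions we prove a lower bound of order $T^{-2/3}$ (Theorem 1). For a single feature we show that this order is attained, and we find the constant and the limiting distribution (Theorem 2).

Cyclic methods for SVM duals are known to converge linearly, with constants that depend on the training set[17,18,13,23]. See [9] for recent global rates with linear penalties. Independent random choice of the multiplier needs only the equivalent of $O(\log(m/\epsilon))$ sweeps at fixed $B$ and $C$. This was proved by Shalev-Shwartz and Zhang[21], who also observed experimentally that a fixed random order can be slower. The closest lower bound is that of Sun and Ye[22], who construct an unconstrained quadratic on which cyclic descent loses a factor of order $m^2$. De Sa et al.[5] compute power laws for the once-shuffled Kaczmarz method when the dimension is proportional to $m$. The last two papers concern linear iterations. The law found here is produced by the clipping, and we know of no earlier result of this type for a coordinate method.

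Several tools are borrowed. The exponent $2/3$ is classical for Burgers' equation with white noise initial data[4,2]. The time-averaged form of Theorem 1 is in the spirit of Kohn and Otto[16]. Lemma 3 adapts the monotone scheme argument of Barles and Souganidis[3] and the perturbed test functions of Evans[6].

Section 2 rewrites the iteration, section 3 proves the lower bound, and section 4 derives the exact law. Section 5 makes the comparison with nearest point algorithms. Appendix A collects the facts about random orders that we use.

## 2. Reformulation of the Adatron as a Conservation Law.

We write $\lesssim$ for inequality up to a constant depending on $B$ and $C$. Quantities attached to examples, such as $a_n$, $H_n$ and $\alpha_n^\star$, are extended to all integers $n$ with period $m$. Let $\alpha_n$ be the value assigned at iteration $n$, with $\alpha_n=0$ for $-m<n\le0$. Sweep $t$ consists of the $n$ with $(t-1)m<n\le tm$. Define

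$$w_n=\sum_{j=n-m+1}^n\alpha_ja_j,\qquad\delta_n=w_n-w^\star,\qquad u_n=(\alpha_n-\alpha_n^\star)a_n .$$

Exact maximization means that $\alpha_n=C(1-a_n\cdot w_n)_+$. So, for $n\ge1$,

$$\delta_n-\delta_{n-1}=u_n-u_{n-m},\qquad u_n=-H_n\delta_n+\nu_n(\delta_n),\tag{1}$$

where

$$\nu_k(\delta)=Ca_k(\pm a_k\cdot\delta-\mu_k)_+,\tag{2}$$

with the plus sign for $k\in S$ and the minus sign otherwise.

The following heuristic guides the proofs. Read the position in the training set as space and the sweep as time. Then (1) says that $u$ is conserved, with flux $-\delta$. To first order the linear term only transports $u$, at $1/\sigma$ positions per sweep in the leading direction. The term $\nu$ has mean of order $\|\delta\|^2$, since a fraction $\|\delta\|$ of the examples is affected, each by an amount $\|\delta\|$. Initially a window of $L$ examples carries a random excess of size $\sqrt L$. This gives $\|\delta\|^2\approx1/L$, and a flux of that size needs $L^{3/2}$ sweeps to remove the excess.

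Expanding $D$ about $\alpha^\star$ shows that the dual error after sweep $t$ is

$$\tfrac12\|\delta_{tm}\|^2+\sum_{n\in\text{sweep }t}G_n,\qquad G_n=\frac{(\alpha_n-\alpha_n^\star)^2}{2C}+1_{n\notin S}\,\mu_n\alpha_n .$$

Let $n\ge1$ and $y=a_n\cdot\delta_n$. Then $G_n=\frac C2\min(y,\mu_n)^2$ for $n\in S$, and $G_n=\frac C2(y^2-\mu_n^2)1_{-y>\mu_n}$ otherwise. Therefore

$$0\le G_n\lesssim\|\delta_n\|^2,\qquad|G_n-\tfrac12\delta_n\cdot H_n\delta_n|\le|\delta_n\cdot\nu_n(\delta_n)|.\tag{3}$$

Let $\langle\cdot\rangle_t$ denote the expectation of the average over sweep $t$. Let $g_t$ be the expected dual error after sweep $t$, divided by $m$, and put

$$e_t=\langle\|\delta_n\|^2\rangle_t,\qquad d_t=\langle\|\delta_n-\delta_{n-1}\|^2\rangle_t,\qquad E_T=\sum_{t=1}^Te_t .$$

Iteration $n$ increases $D$ by at least $\frac12\|\delta_n-\delta_{n-1}\|^2$. Together with (3) this gives

$$g_0\le C/2,\qquad g_t\lesssim e_t,\qquad d_t\le2(g_{t-1}-g_t).\tag{4}$$

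The iterate $\delta_n$ depends on the example at which it is used. We deal with this by using the slow variation of $\delta_n$. For $t\le m^{3/2}$, cut sweep $t$ into *blocks* $J$ with lengths between $\ell_t=\lceil t^{2/5}\rceil$ and $2\ell_t$. The oscillation of $\delta_n$ on $J$ is at most $o_J=\sum_{n\in J}\|\delta_n-\delta_{n-1}\|$. By the Cauchy–Schwarz inequality,

$$\frac1m\,\mathbb E\sum_J|J|\,o_J^2\le4\ell_t^2d_t.\tag{5}$$

Put $\vartheta_t=\ell_t^2d_t+\ell_t^{-2}+1/m$. Summation by parts and (4) give

$$\sum_{t\le T}\vartheta_t\lesssim\sum_{t\le T}t^{-1/5}e_t+T^{1/5}+T/m.\tag{6}$$

Let $M_J=\max_J\|\delta_n\|$. By (2), $\|\nu_n(\delta_n)\|\lesssim(M_J-\mu_n/B)_+$ on $J$. By A2 and Lemma A of the appendix, the sum of these terms over $J$ is $\lesssim|J|(M_J^2+1/m)+R_J$, where $\mathbb ER_J\lesssim1/|J|$. Also $M_J^2\le2\|\delta_n\|^2+2o_J^2$ for each $n\in J$. Hence $\langle\|\nu_n(\delta_n)\|\rangle_t\lesssim e_t+\vartheta_t$, and so

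$$\sum_{t\le T}\langle\|\nu_n(\delta_n)\|\rangle_t\lesssim E_T+T^{1/5}+T/m.\tag{7}$$

## 3. A Lower Bound for General Kernels.

**Theorem 1.** Suppose A1 and A2 hold. There are positive constants $c$ and $T_0$, depending only on $B$ and $C$, such that

$$\frac1T\sum_{t=1}^Te_t\ge c\,T^{-2/3}\qquad\text{for }T_0\le T\le c\,m^{3/2}.$$

**Proof.** We measure the excess of $u$ in a window of length $L=\lceil T^{2/3}\rceil$ that moves with the linear flow. By the choice of $T_0$ and $c$, we may suppose that $L$ is large and $L/m$ is small.

*(a) The window.* Let $v$ be a unit eigenvector for $\sigma$, and let $\tau=1/\sigma$. The vectors $\zeta_n=H_nv-\sigma v$ are bounded and sum to zero over a period. Define

$$\bar\zeta_n=\frac1L\sum_{j=0}^{L-1}\zeta_{n-j},\qquad\chi_n=\frac1L\sum_{j=0}^{L-1}\sum_{i=1}^j\zeta_{n-i}.$$

Then $\chi_{n+1}-\chi_n=\zeta_n-\bar\zeta_n$ and $\|\chi_n\|\lesssim L$. By (A.1), $\mathbb E\|\chi_n\|^2\lesssim L$ and $\mathbb E\|\bar\zeta_n\|^2\lesssim1/L$.

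Fix a smooth function $\psi_0$ that is supported in $[0,1]$ and equals 1 on $[\frac13,\frac23]$. Let $\theta$ be uniform on $[0,m+\tau)$ and independent of the order. Put

$$\psi(x)=\sum_{j\in\mathbb Z}\psi_0\Big(\frac{x+\theta+j(m+\tau)}L\Big),\qquad q_n=\psi(n)v+\tau\psi'(n)\chi_n,$$

$$A_N=\sum_{n=N-m+1}^Nq_{n+m}\cdot u_n-q_{N+1}\cdot\delta_N .$$

*(b) The excess changes slowly.* By (1),

$$A_n-A_{n-1}=(q_{n+m}-q_n)\cdot\nu_n(\delta_n)-\big[q_{n+1}-q_n+H_n(q_{n+m}-q_n)\big]\cdot\delta_n .$$

This vanishes unless $[n-\tau,n+1]$ meets the support of $\psi$. That event depends only on $\theta$ and has probability $\lesssim L/m$. Since $\psi(x+m)=\psi(x-\tau)$, we have $\|q_{n+m}-q_n\|\lesssim1/L$. Up to errors of norm $\lesssim L^{-2}(1+\|\chi_n\|)$, Taylor's formula gives

$$q_{n+1}-q_n\approx\psi'(n)\big(v+\tau\zeta_n-\tau\bar\zeta_n\big),\qquad q_{n+m}-q_n\approx-\tau\psi'(n)v .$$

As $v+\tau\zeta_n=\tau H_nv$, the square bracket has norm $\lesssim L^{-1}\|\bar\zeta_n\|+L^{-2}(1+\|\chi_n\|)$. The root mean square of this bound is $\lesssim L^{-3/2}$. Average first over $\theta$ and then over the order. Using the Cauchy–Schwarz inequality and (7), we get

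$$\mathbb E|A_{Tm}-A_0|\lesssim\sqrt{TE_T/L}+E_T+T^{1/5}+T/m.\tag{8}$$

*(c) The final excess.* The $q_n$ are bounded, $\langle\|u_n\|^2\rangle_T\lesssim g_T$, and $\mathbb E\|\delta_{Tm}\|^2\le2mg_T$. By (4), $g_t$ is nonincreasing and $g_T\lesssim E_T/T$. Averaging in the same way,

$$\mathbb E|A_{Tm}|\lesssim L\sqrt{g_T}\lesssim L\sqrt{E_T/T}.\tag{9}$$

*(d) The initial excess.* Put $b_k=\alpha_k^\star a_k\cdot v$ and $\gamma_k=\psi'(k)\chi_k$. Then

$$-A_0=\sum_{k=1}^m\psi(k)b_k+\tau\sum_{k=1}^m\gamma_k\cdot\alpha_k^\star a_k-q_1\cdot w^\star.\tag{10}$$

The last term has expected modulus $\lesssim L/\sqrt m$, which is a small multiple of $\sqrt L$.

For the middle term, fix $\theta$ and cut $[1,m]$ into intervals of length about $\sqrt L$. Only $O(\sqrt L)$ of them meet the support of $\psi$. On an interval that starts at $i$, (A.1) gives the following root mean square bounds: $L^{-1/2}$ for $\gamma_i$, $L^{-3/4}$ for each $\gamma_k-\gamma_i$, and $L^{1/4}$ for the sum of the $\alpha_k^\star a_k$. Each interval thus contributes $\lesssim L^{-1/4}$, and the middle term has expected modulus $\lesssim L^{1/4}$.

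For the first term, note that the mean of the $b_k$ is $w^\star\cdot v/m=O(m^{-1/2})$. Keeping only the $k\in S$ with $\mu_k>s$, and using A2,

$$\frac1m\sum|b_k|\ge\frac sB\big(\sigma-CB^3(s+m^{-1/2})\big)\gtrsim1$$

for a small constant $s$. Hence $\mathbb E|b_k-b_l|\gtrsim1$ for distinct positions $k,l$. Given $\theta$, form $\lfloor L/4\rfloor$ disjoint pairs $(k,l)$ with $\psi(k)=1$ and $\psi(l)=0$. Swapping the examples in each pair, independently and with probability $\frac12$, does not change the law of the order. Khintchine's inequality for these swaps gives

$$\mathbb E\Big|\sum\psi(k)b_k\Big|\gtrsim\mathbb E\Big(\sum_{\rm pairs}(b_k-b_l)^2\Big)^{1/2}\ge L^{-1/2}\sum_{\rm pairs}\mathbb E|b_k-b_l|\gtrsim\sqrt L .$$

So $\mathbb E|A_0|\gtrsim\sqrt L$.

Combining this with (8) and (9), we find

$$T^{1/3}\lesssim T^{1/6}\sqrt{E_T}+E_T+T^{1/5}+T/m .$$

In the stated range the last two terms can be absorbed on the left. It follows that $E_T\gtrsim T^{1/3}$. □

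**Remark 1.** The theorem is most informative when $\|w^\star\|$ stays bounded as $m$ grows. For example, let $z=(x,1)$, where $x$ has a bounded density with bounded support in $R^d$. Suppose that no hyperplane separates the classes almost surely, and that the population solution is not a constant classifier. Draw the examples independently. For large $m$, the uniform law of large numbers over slabs and half-spaces gives A1 and A2 with probability $0.99$, with $B$ independent of $m$. It also gives $\nabla^2P(w)\succeq C\sum_{a_k\cdot w\le0}a_ka_k^T\succeq(m/B)I$ wherever the Hessian exists. Theorem 1 then says that the relative primal error $(P(w_n)-D^\star)/D^\star$ has mean $\gtrsim T^{-2/3}$ over the first $T$ sweeps. □

## 4. The Exact Law for a Single Feature.

In this section the $a_k$ are real numbers, so there is no $b^2/2$ term. We take a sequence of training sets with $m\to\infty$ that satisfy A1 and A2 with fixed $B$ and $C$. Let $V=\frac1m\sum(\alpha_k^\star a_k)^2$.

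**Assumption A3.** We have $|a_k|\ge1/B$ and $w^\star>0$. The numbers $\sigma$ and $V$ tend to positive limits, denoted by the same letters. There is a $\kappa>0$ such that, for every $\epsilon>0$, there is an $r>0$ for which, for all large $m$,

$$\Big|\frac1m\sum_k\nu_k(\delta)-\frac\kappa2\delta^2\Big|\le\epsilon\delta^2+\frac1m\qquad\text{whenever }|\delta|\le r .$$

Implied constants may now depend on the data of A3 as well.

**Remark 2.** Draw the $a_k$ independently from a law that is bounded, bounded away from zero, takes both signs and has positive mean. Let $w^\circ>0$ be the root of $\mathbb E\,a(1-aw)_+=0$, and suppose that the law has a positive continuous density $p$ near $1/w^\circ$. Then A1–A3 hold almost surely for large $m$, with $\kappa=Cp(1/w^\circ)/(w^\circ)^4$. Indeed, $w^\star\to w^\circ$. By Bernstein's inequality, the number of sample points in every interval is eventually within a factor $1\pm\epsilon$ of its mean, up to $O_\epsilon(\log m)$. Integrating these counts gives the expansion. □

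Let $W$ be a standard two-sided Brownian motion, and let $Z$ be the almost surely unique maximizer of $W(y)-y^2$. The law of $Z$ is Chernoff's distribution. It is symmetric, and $\mathbb EZ^2\approx0.2636$[11].

**Theorem 2.** Suppose A1–A3 hold. Let $T=T(m)$ satisfy $T/\log^6m\to\infty$ and $T/m^{3/2}\to0$. Put $\lambda=(4V/\kappa)^{1/3}$. Then the following hold.

(a) $E_T\sim3\lambda^2\,\mathbb EZ^2\;T^{1/3}$ and $g_T\sim\frac12\sigma\lambda^2\,\mathbb EZ^2\;T^{-2/3}$.

(b) If $n$ is chosen uniformly from sweep $T$, then $T^{1/3}(w_n-w^\star)$ converges in distribution to $\lambda Z$.

By (a), the exponent in Theorem 1 cannot be improved. As an example, let one tenth of the $a_k$ equal $-1$ and let the rest be evenly spaced in $[1,3]$. Then $w^\star\to\frac12$, $V=0.285C^2$ and $\kappa=7.2C$. The error in sweep $T$ is asymptotically distributed as $(19C/(120T))^{1/3}Z$.

The proof occupies the rest of this section.

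### 4.1. Averaging Over Blocks.

The function $f_k(w)=Ca_k(1-a_kw)_+$ is nonincreasing. For $n>m$ we have $w_n-w_{n-1}=f_n(w_n)-f_n(w_{n-m})$, so $w_n$ lies between $w_{n-1}$ and $w_{n-m}$. For $n\le m$ the same holds with $1/a_n$ in place of $w_{n-m}$. Hence $|w_n|\le B$. Also $w^\star\le B$, since $f_k\le0$ on $[B,\infty)$. Thus $\delta_n$ and $u_n$ are bounded.

**Lemma 1.** For fixed $r>0$, the expected number of $n\le Tm$ with $|\delta_n|>r$ is $O_r(m\log^2m)$.

**Proof.** We may take $r$ small. We treat $\delta_n>r$; the other case follows by reversing signs. Let $c=w^\star+r/4$. Put $\omega_l=f_l(w_l)$ for $l\ge1$. For $l\le0$ put $\omega_l=c$ if $l\equiv1\pmod m$, and $\omega_l=0$ otherwise. In this proof let $w_n=\sum_{n-m<l\le n}\omega_l$ for all integers $n$. This does not alter $w_n$ for $n\ge1$, and it gives $w_n=c$ for $n\le0$. Define

$$\Xi(j,n)=\sum_{j<l\le n}\big(f_l(c)-\omega_l\big).$$

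By A3, the mean of $f_k(w^\star+\delta)$ is $-\sigma\delta+O(\delta^2+1/m)$. We work on the event that (A.3) holds for $f_k(c)$ and for $f_k(w^\star+r/2)$; its complement contributes $o(1)$. On this event, $\Xi_0=\max_{j\le n\le0}\Xi(j,n)=O_r(\log m)$.

We claim that $\Xi(j,n)\le\Xi_0$ for all $j\le n\le Tm$. Otherwise choose a maximizing pair with the least $n$, and then the least $j$. Then $n\ge1$ and the summand at $n$ is positive, so $w_n>c$. The summand at $j$ is negative, so $w_j<c$ if $j\ge1$; otherwise $w_j=c$. But then $\Xi(j-m,n-m)=\Xi(j,n)+w_n-w_j$ is larger, a contradiction.

If $\delta_l\ge r/2$ on $I$ consecutive iterations, the corresponding $\Xi$ is at least $\sigma rI/8-O(\sqrt{I\log m})$. Hence $I\le I_0=O_r(\log m)$. So if $n>I_0$ and $\delta_n>r$, the last $I_0$ values of $(\delta_l-\delta_{l-1})^2$ sum to at least $r^2/(4I_0)$. Their sum over the whole run is at most $2D^\star\le Cm$. There are therefore at most $I_0+4CmI_0^2/r^2$ indices with $\delta_n>r$. □

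**Lemma 2.** Up to errors that are $o(E_T+T^{1/3})$,

$$\sum_{t\le T}\langle\nu_n(\delta_n)\rangle_t=\frac\kappa2E_T,\qquad\sum_{t\le T}g_t=\frac\sigma2E_T .$$

**Proof.** Call such an error negligible. Since $e_t\lesssim1$, (6) shows that $\sum\vartheta_t$ is negligible. So is $\log^2m$.

Fix $\epsilon\in(0,1)$ and take $r\le\min(\epsilon,1/B)$ as in A3. Call a block *calm* if $|\delta_n|\le r$ throughout it. Any other block has $o_J>r/2$, or has $|\delta_n|>r/2$ throughout. All summands are bounded, so these blocks contribute negligibly by (5) and Lemma 1.

If $a_k<0$ then $\mu_k\ge1$, and $\nu_k$ vanishes on $[-r,r]$. Hence, for $0\le M\le r$, both $\nu_k(M)$ and $\nu_k(-M)$ have the form $c_k(M-\mu_k/|a_k|)_+$ with $c_k\ge0$. On a calm block, let $M$ be either the least or the greatest value of $(\delta_n)_+$. Lemma A and A3 give

$$\Big|\sum_J\nu_n(M)-\frac\kappa2|J|M^2\Big|\le2\epsilon|J|M^2+\frac{2|J|}m+R_J .$$

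The two choices of $M$ bracket $\sum_J\nu_n((\delta_n)_+)$. Both satisfy $|M^2-(\delta_n)_+^2|\le\epsilon\delta_n^2+2o_J^2/\epsilon$ on $J$. Treat the negative parts in the same way, and let $R_J$ now be the sum of the two remainders. We get

$$\sum_J\nu_n(\delta_n)=\Big(\frac\kappa2+O(\epsilon)\Big)\sum_J\delta_n^2+O_\epsilon\big(|J|o_J^2+|J|/m+R_J\big).$$

The last term contributes $O_\epsilon(\vartheta_t)$ to the average over sweep $t$. As $\epsilon$ is arbitrary, the first assertion follows.

By (3), $|G_n-\frac12H_n\delta_n^2|\le\epsilon\nu_n(\delta_n)$ on calm blocks. By (A.2), we have $|\sum_J(H_n-\sigma)|\le\epsilon|J|$ except with probability $O_\epsilon(\ell_t^{-2})$. When this holds,

$$\sum_JH_n\delta_n^2=(\sigma+O(\epsilon))\sum_J\delta_n^2+O_\epsilon(|J|o_J^2).$$

Since $g_t=\langle G_n\rangle_t+O(1/m)$, the second assertion follows. □

### 4.2. The Height Function.

Define $h_n=\sum_{j=1-m}^nu_j$. By (1), for $n\ge1$,

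$$h_n-h_{n-m}=\delta_n,\qquad h_n-h_{n-1}=F_n(h_n-h_{n-m}),\tag{11}$$

where $F_n(\delta)=-H_n\delta+\nu_n(\delta)=f_n(w^\star+\delta)-f_n(w^\star)$ is nonincreasing.

We remove the transport by a change of coordinate. Let $X_0=0$ and $X_n-X_{n-1}=H_n$. Regard $X_n$ as a point on a circle of length $\Pi=\sigma m+1$, so that $X_{n-m}\equiv X_n+1$. Put

$$\eta=T^{-1/3},\qquad\beta=\frac\kappa{2\sigma},\qquad s_n=\eta^3\,\frac{n+m}m .$$

A *location* of $n$ is any real number congruent to $\eta^2X_n$ modulo $\eta^2\Pi$. Note that $\eta^2\Pi\to\infty$. The next lemma says that $\eta h$ follows the equation $\varphi_s=\beta\varphi_x^2$, which is the integrated form of Burgers' equation.

**Lemma 3.** Fix $K,\epsilon>0$. With probability $1-O(m^{-3})$, the following holds for all functions $\varphi$ on $R\times[0,2]$ whose first derivatives are bounded by $K$ and are $K$-Lipschitz. Suppose that $\varphi_s\ge\beta\varphi_x^2+\epsilon$, and that $\varphi(x,0)\ge\eta h_n+\epsilon$ at all locations $x$ of all $n$ in sweep 0. Then $\varphi(x,s_n)>\eta h_n$ at all locations of all $n\le Tm$. The same holds with these three inequalities reversed and $\epsilon$ replaced by $-\epsilon$.

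**Proof.** Take $\rho>0$ small in terms of $K$ and $\epsilon$, and a finite $\rho/2$-net of $[-K,K]$. For each point $p'$ of the net, let

$$b_k=\max\{\nu_k(\delta):|\delta+p'\eta|\le\rho\eta\}=O(\eta).$$

We work on the event that (A.3) holds for these sequences and for $H_k$. All estimates below are uniform in $\varphi$.

Suppose $n$ is the first index at which the conclusion fails, at the location $x_n$. Then $n\ge1$. Let $p=\varphi_x(x_n,s_n)$ and $q=\varphi_s(x_n,s_n)$. Use the $b_k$ of a net point within $\rho/2$ of $p$. Near zero, each $\nu_k$ is nonnegative and monotone on either side of zero. So by A3, and since $1/m=o(\eta^2)$, the mean of the $b_k$ is

$$\bar b=\big(\kappa p^2/2+O(\rho)+o(1)\big)\eta^2\le\sigma(q-\epsilon/2)\eta^2.\tag{12}$$

Define an $m$-periodic sequence $Y_j$ by $Y_n=0$ and

$$Y_j-Y_{j-1}=(b_j-\bar b)-\eta^2q(H_j-\sigma).$$

Let $\mathcal N$ be the set of $j\in(-m,n]$ that have a location $x_j$ within distance 1 of $x_n$. Each sweep shifts the circle by 1. So for $j\in\mathcal N$, the positions of $j$ and $n$ in the training set are joined by a cyclic interval on which $\sum H_k\lesssim T$. By (A.3) this interval has $O(T)$ terms. Using (A.3) again, $|Y_j|=O(\eta\sqrt{T\log m})=o(1/\eta)$.

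On $\mathcal N$ put $\Phi_j=\tilde\varphi(x_j,s_j)/\eta+Y_j$, where $\tilde\varphi=\varphi+(x-x_n)^2+(s-s_n)^2$. Then $h_n-\Phi_n\ge0$. For $j<n$,

$$\eta(h_j-\Phi_j)\le-(x_j-x_n)^2-(s_j-s_n)^2+o(1),$$

and for $j\le0$ the left side is at most $-\epsilon+o(1)$. So a maximizer $j$ of $h_j-\Phi_j$ has $j\ge1$ and $(x_j,s_j)=(x_n,s_n)+o(1)$. Its predecessors lie in $\mathcal N$, with $x_{j-1}=x_j-\eta^2H_j$ and $x_{j-m}=x_j+\eta^2$. Expanding at $(x_j,s_j)$,

$$\Delta:=\Phi_j-\Phi_{j-m}=-\eta\tilde\varphi_x+\eta^2q+o(\eta^2),$$

$$\Phi_j-\Phi_{j-1}=\eta H_j\tilde\varphi_x+b_j-\eta^2qH_j+(\eta^2q\sigma-\bar b)+o(\eta^2).$$

Since $\Delta=-p\eta+o(\eta)$, we have $b_j\ge\nu_j(\Delta)$. With (12) this gives $\Phi_j-\Phi_{j-1}>F_j(\Delta)$. On the other hand, maximality gives $\delta_j\ge\Delta$ and $h_j-h_{j-1}\ge\Phi_j-\Phi_{j-1}$. By (11), $\Phi_j-\Phi_{j-1}\le F_j(\delta_j)\le F_j(\Delta)$, a contradiction.

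For the reversed statement, define $b_k$ by a minimum, subtract the two squares, and minimize $h_j-\Phi_j$. □

For each sweep $t$, define a step function $h^t$ on the circle. It equals $h_n$ on $(X_{n-1},X_n]$ for $n$ in sweep $t$, and it equals $h_{tm}$ on the remaining arc of length 1. By (1), and since $\delta_{tm}$ is the sum of the $u_n$ over sweep $t$,

$$\int(h^t-h^{t-1})=\delta_{tm}+\sum_{n\in\text{sweep }t}H_n\delta_n=\sum_{n\in\text{sweep }t}\nu_n(\delta_n).\tag{13}$$

Write $Q_s\psi(x)=\max_y\,[\psi(y)-(x-y)^2/(4\beta s)]$, and let $U=Q_1(\sqrt{V/\sigma}\,W)$.

**Lemma 4.** Let $\xi$ be uniform on the circle. The finite dimensional distributions of the process $x\mapsto\eta[h^T(\xi+x/\eta^2)-h^0(\xi)]$ converge to those of $U$. Its mean at $x=0$ converges to $\mathbb EU(0)$.

**Proof.** Fix $\Lambda\ge2$. Define

$$\psi^+(x)=\max\,(\eta h_j-\Lambda|x-x_j|),\qquad\psi^-(x)=\min\,(\eta h_j+\Lambda|x-x_j|),$$

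where $x_j$ runs over all locations of all $j$ in sweep 0. These are $\Lambda$-Lipschitz functions lying above and below the initial data.

By the Hopf–Lax formula[7, section 3.3], $Q_s\psi^+(x)$ is Lipschitz in $(x,s)$ and satisfies $\varphi_s=\beta\varphi_x^2$ almost everywhere. Advance it by $\epsilon$ in time and mollify it at scale $\epsilon$. By Jensen's inequality the result satisfies $\varphi_s\ge\beta\varphi_x^2$. After adding $\epsilon s$ and a constant of size $O_\Lambda(\epsilon)$, Lemma 3 applies.

For the other side let $\Theta(z,s)=\max_{|p|\le\Lambda}(pz-\beta p^2s)$. Then $\Theta_s=-\beta\Theta_z^2$ and $\Lambda|z|-\beta\Lambda^2s\le\Theta\le z^2/(4\beta s)$. The first derivatives of $\Theta$ are bounded and Lipschitz for $s\ge\epsilon$. So, for every $y$, the reversed form of Lemma 3 applies to

$$\psi^-(y)-\Theta(x-y,s+\epsilon)-\epsilon(\beta\Lambda^2+1+s).$$

Thus, with probability $1-O(m^{-3})$, every $n$ in sweep $T$ satisfies

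$$Q_1\psi^-(x_n)-O_\Lambda(\epsilon)\le\eta h_n\le Q_1\psi^+(x_n)+O_\Lambda(\epsilon).\tag{14}$$

The exceptional event does not affect the limit of the means, since $|h_n|\lesssim m+T$.

Now move the origin to $\eta^2\xi$ and subtract $\eta h^0(\xi)$. Apart from the example at $\xi$ itself, the examples on either side of $\xi$ are in uniformly random order. In sweep 0 the increments of $h$ are $-\alpha_k^\star a_k$, with mean $O(1/m)$, and there is one bounded jump where the circle closes. By (A.5) and (A.2), the rescaled initial data converge in law, locally uniformly, to $\sqrt{V/\sigma}\,W$. Applying (A.4) to $\pm\alpha_k^\star a_k-\eta H_k$ shows that

$$\sup_j\big(\eta|h_j-h^0(\xi)|-|x_j|\big)$$

has an exponential tail, uniformly in $m$. So the optimizers defining $\psi^\pm$ are tight, and the variables $Q_1\psi^\pm(x)$ are uniformly integrable. They converge jointly to the same functionals of $\sqrt{V/\sigma}\,W$. Since $W$ is continuous and sublinear, both limits tend monotonically to $U(x)$ as $\Lambda\to\infty$. The lemma follows from (14) on letting $m\to\infty$, then $\epsilon\to0$, then $\Lambda\to\infty$. □

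### 4.3. Proof of Theorem 2.

(a) By Brownian scaling, $\mathbb E\max_y(W(y)-by^2)$ is proportional to $b^{-1/3}$. Differentiating this convex function at $b=1$ gives the known identity[10] $\mathbb E\max_y(W(y)-y^2)=3\,\mathbb EZ^2$. Scaling then gives

$$\sigma\,\mathbb EU(0)=\tfrac32\kappa\lambda^2\,\mathbb EZ^2 .$$

By (13) and Lemma 4, $\sum_{t\le T}\langle\nu_n(\delta_n)\rangle_t\sim\sigma\,\mathbb EU(0)\,T^{1/3}$. Lemma 2 now yields the formula for $E_T$, and also

$$\sum_{t\le T}g_t\sim\tfrac32\sigma\lambda^2\,\mathbb EZ^2\;T^{1/3}.$$

This holds equally with $T$ replaced by $\lfloor(1\pm\epsilon)T\rfloor$. Since $g_t$ is nonincreasing, taking differences and letting $\epsilon\to0$ gives the formula for $g_T$. Applying it at $T-1$ as well, (4) gives

$$d_T=o(\eta^2).\tag{15}$$

(b) We show that local averages of the error already account for all of its second moment. Define $\tilde\delta=-u_n/H_n$ on $(X_{n-1},X_n]$ for $n\in S$ in sweep $T$, and $\tilde\delta=0$ on the remaining arc. Since $u_n^2/H_n=2G_n$ for $n\in S$, part (a) gives

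$$\mathbb E\,\tilde\delta(\xi)^2\le2mg_T/\Pi=\big(\lambda^2\,\mathbb EZ^2+o(1)\big)\eta^2.\tag{16}$$

For $n\notin S$ we have $G_n=\alpha_n^2/(2C)+\mu_n\alpha_n$. Split these terms according to whether $\mu_n\le\eta^{2/3}$. By A2 and the Cauchy–Schwarz inequality,

$$\langle1_{n\notin S}|u_n|\rangle_T\lesssim\eta^{1/3}\sqrt{g_T}+\eta^{-2/3}g_T=o(\eta).\tag{17}$$

Fix $x>0$. Let $\bar\delta$ be the average of $\tilde\delta$ over $[\xi,\xi+x/\eta^2]$, and let $\xi'$ be uniform in this arc. Up to $O(1)$, the increment of $h^T$ along the arc is $-x\bar\delta/\eta^2$ plus the sum of the $u_n$, $n\notin S$, located in it. By (17) and Lemma 4, $\bar\delta/\eta$ converges in law to $-(U(x)-U(0))/x$.

The point $\xi'$ is uniform on the circle, and $\bar\delta$ is the conditional mean of $\tilde\delta(\xi')$. Hence, by (16) and Fatou's lemma,

$$\limsup_m\ \eta^{-2}\,\mathbb E\big(\tilde\delta(\xi')-\bar\delta\big)^2\le\lambda^2\,\mathbb EZ^2-\mathbb E\Big(\frac{U(x)-U(0)}x\Big)^2.\tag{18}$$

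The maximizer $y^\star$ in the definition of $U(0)$ is almost surely unique. So $U'(0)=y^\star/(2\beta)$ exists, and by scaling it has the law of $\lambda Z$. By Fatou's lemma again, the right side of (18) tends to zero as $x\to0$. Since $Z$ is symmetric, $\tilde\delta(\xi')/\eta$ converges in law to $\lambda Z$.

We have $\tilde\delta=\delta_n$ unless $\alpha_n$ is clipped, and in that case $|\tilde\delta|=\mu_n/|a_n|$. This requires $|\tilde\delta|>\sqrt\eta$ or $\mu_n\le B\sqrt\eta$, and both events have vanishing probability. Thus, for every bounded Lipschitz function $\Gamma$,

$$\langle H_n\Gamma(\delta_n/\eta)\rangle_T\to\sigma\,\mathbb E\,\Gamma(\lambda Z).$$

Finally, cut sweep $T$ into intervals of length about $\ell$, with $\ell$ fixed, and freeze $\delta_n$ on each. By (A.1),

$$|\langle(H_n-\sigma)\Gamma(\delta_n/\eta)\rangle_T|=O\big(\ell^{-1/2}+\ell\sqrt{d_T}/\eta\big).$$

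Using (15) and then letting $\ell\to\infty$ removes the weights $H_n$. □

## 5. Comparison with Nearest Point Algorithms.

As shown in section 7 of [15], DUAL is equivalent to finding the point $z^\star$ of least norm in the convex hull of $m$ vectors with Gram matrix $(a_k\cdot a_l)+I/C$. After optimal rescaling, a point $z$ of this polytope has dual value $1/(2\|z\|^2)$. The squared diameter of the polytope is at most $4(B^2+1/C)$, and $\|z^\star\|^2\ge1/(Cm)$.

After $n$ steps of Gilbert's algorithm, $\|z\|^2-\|z^\star\|^2$ is at most $4/n$ times the squared diameter[14, Theorem 1]. The same bound holds for the hybrids in section 5.3 of [15], whose search regions contain Gilbert's segment. Each such step uses a bounded number of kernel rows, as does an Adatron iteration. After $Tm$ steps the relative dual error is therefore

$$1-\frac{\|z^\star\|^2}{\|z\|^2}\le\frac{16(1+CB^2)}T .$$

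So these algorithms reach relative accuracy $\epsilon$ within the equivalent of $O(1/\epsilon)$ sweeps, on every training set.

Under A3, $D^\star$ is of order $m$. By Theorem 2, the Adatron then needs $\Theta(\epsilon^{-3/2})$ sweeps to bring its expected relative dual error down to $\epsilon$, whenever $1/m\ll\epsilon\ll\log^{-4}m$. In this range it is of a worse order even than Gilbert's algorithm, which [15] judged inefficient when used alone.

## Conclusion.

In a fixed random order, the Adatron carries the fluctuations of that order around the training set instead of averaging them out. For any bounded kernel satisfying A1 and A2, this rules out every bound of the form $o(T^{-2/3})$ on the squared error that is uniform in $m$. For a single feature the error follows Burgers' equation and has Chernoff's distribution in the limit. With several features our bound is an average over sweeps, and we have not determined the exact rate, which would require the study of a system of conservation laws. The implementation in [15] also uses sorting and two-loop heuristics that we have not analyzed. Our results thus identify a cause of slowness in the underlying iteration, but they do not predict the counts reported there.

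## References

[1] J.K. Anlauf and M. Biehl, The AdaTron: an adaptive perceptron algorithm, *Europhysics Letters*, Vol.10, 1989.

[2] M. Avellaneda and W. E, Statistical properties of shocks in Burgers turbulence, *Comm. Math. Phys.*, Vol.172, 1995.

[3] G. Barles and P.E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, *Asymptotic Analysis*, Vol.4, 1991.

[4] J.M. Burgers, *The Nonlinear Diffusion Equation.* Reidel, 1974.

[5] C. De Sa, T.D. Ahle, Y. Bulatov and C. Ré, Stochastic optimization under power-law spectra: tight bounds and shuffling analysis, arXiv:2609.36271, 2026.

[6] L.C. Evans, The perturbed test function method for viscosity solutions of nonlinear PDE, *Proc. Roy. Soc. Edinburgh A*, Vol.111, 1989.

[7] L.C. Evans, *Partial Differential Equations.* AMS, 2nd Edition, 2010.

[8] T.T. Friess, N. Cristianini and C. Campbell, The kernel adatron algorithm: a fast and simple learning procedure for support vector machines, *Proc. ICML*, 1998.

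[9] E. Gladin and E. Ibodova, Boundary geometry and global rates of cyclic coordinate descent for SVM duals, arXiv:2609.39240, 2026.

[10] P. Groeneboom, Vertices of the least concave majorant of Brownian motion with parabolic drift, *Electron. J. Probab.*, Vol.16, 2011.

[11] P. Groeneboom and J.A. Wellner, Computing Chernoff's distribution, *J. Comput. Graph. Statist.*, Vol.10, 2001.

[12] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.*, Vol.58, 1963.

[13] C.-J. Hsieh, K.-W. Chang, C.-J. Lin, S.S. Keerthi and S. Sundararajan, A dual coordinate descent method for large-scale linear SVM, *Proc. ICML*, 2008.

[14] M. Jaggi, Revisiting Frank-Wolfe: projection-free sparse convex optimization, *Proc. ICML*, 2013.

[15] S.S. Keerthi, S.K. Shevade, C. Bhattacharyya and K.R.K. Murthy, A fast iterative nearest point algorithm for support vector machine classifier design, Tech. Report TR-ISL-99-03, Indian Institute of Science, 1999.

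[16] R.V. Kohn and F. Otto, Upper bounds on coarsening rates, *Comm. Math. Phys.*, Vol.229, 2002.

[17] Z.-Q. Luo and P. Tseng, On the convergence of the coordinate descent method for convex differentiable minimization, *J. Optim. Theory Appl.*, Vol.72, 1992.

[18] O.L. Mangasarian and D.R. Musicant, Successive overrelaxation for support vector machines, *IEEE Trans. Neural Networks*, Vol.10, 1999.

[19] B. Rosén, Limit theorems for sampling from finite populations, *Arkiv för Matematik*, Vol.5, 1964.

[20] R.J. Serfling, Probability inequalities for the sum in sampling without replacement, *Ann. Statist.*, Vol.2, 1974.

[21] S. Shalev-Shwartz and T. Zhang, Stochastic dual coordinate ascent methods for regularized loss minimization, *JMLR*, Vol.14, 2013.

[22] R. Sun and Y. Ye, Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version, *Mathematical Programming*, Vol.185, 2021.

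[23] P.-W. Wang and C.-J. Lin, Iteration complexity of feasible descent methods for convex optimization, *JMLR*, Vol.15, 2014.

## Appendix A. *Sums Over a Random Order.*

Let values $b_k$ with mean $\bar b$ be attached to the examples. Let $\Sigma_i$ be the sum of $b_k-\bar b$ over $i$ consecutive positions, counted from a fixed position in either direction. Full periods contribute zero.

Distinct centered terms have nonpositive expected inner product. So, for vectors $b_k$,

$$\mathbb E\|\Sigma_i\|^2\le\frac im\sum_k\|b_k\|^2.\tag{A.1}$$

Now let the $b_k$ be real, with $|b_k|\le b$. Serfling's maximal inequality[20], applied to pieces of length at most $m/2$, gives an absolute constant $K$ such that

$$\Pr\Big(\max_{i\le I}|\Sigma_i|\ge x\Big)\le K\exp\Big(-\frac{x^2}{Kb^2I}\Big).\tag{A.2}$$

By a union bound, with probability $1-O(m^{-3})$,

$$\Big|\sum_{k\in J}(b_k-\bar b)\Big|\lesssim b\sqrt{|J|\log m}\quad\text{for all intervals }J.\tag{A.3}$$

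Suppose $b=O(1)$ and $\bar b\le-c\eta$, where $0<\eta\le1$. For $y\ge1$, apply (A.2) with $I=2^jy/\eta^2$ and $x$ of order $2^jy/\eta$, and sum over $j\ge0$. This gives

$$\Pr\Big(\sup_i\,(\Sigma_i+i\bar b)\ge y/\eta\Big)=O(e^{-c'y}).\tag{A.4}$$

Suppose $b=O(1)$, the variance of the $b_k$ tends to $V>0$, $\ell\to\infty$ and $\ell/m\to0$. Let negative indices denote sums taken backwards. The invariance principle for finite populations[19] states that, locally uniformly in $x$,

$$\ell^{-1/2}\,\Sigma_{\lfloor\ell x\rfloor}\ \to\ \sqrt V\,W(x)\quad\text{in law}.\tag{A.5}$$

**Lemma A.** Let $0\le c_k\lesssim1$ and $r_k\ge0$ be attached to the examples, with $\#\{k:r_k\le s\}\lesssim ms+\sqrt m$ for all $s\ge0$. Let $J$ be a fixed set of $\ell\le m$ positions, and let $0<\epsilon\le1$. There is a random variable $R_J\ge0$, with $\mathbb ER_J=O_\epsilon(1/\ell)$, such that for all $M\ge0$ simultaneously,

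$$\Big|\sum_{k\in J}c_k(M-r_k)_+-\frac\ell m\sum_{k=1}^mc_k(M-r_k)_+\Big|\le\epsilon\ell\Big(M^2+\frac1m\Big)+R_J .$$

**Proof.** Let $N(s)$ be $\sum_{k\in J}c_k1_{r_k\le s}$ minus its mean, and let $n(s)=\ell(s+m^{-1/2})$. The left side equals $|\int_0^MN(s)\,ds|$. So the inequality holds with

$$R_J=\int_0^\infty\big(|N(s)|-\epsilon n(s)\big)_+\,ds .$$

Exponential moments for sampling without replacement are bounded by those for sampling with replacement[12, Theorem 4]. Hence $\mathbb Ee^{\pm\gamma N(s)}\le e^{K\gamma^2n(s)}$ for $0\le\gamma\le1$, with a constant $K\ge1$. Take $\gamma=\epsilon/(2K)$ and use $y_+\le e^{\gamma y}/\gamma$. The integrand of $R_J$ then has mean at most $(2/\gamma)e^{-\gamma\epsilon\ell s/2}$, whose integral is $O_\epsilon(1/\ell)$. □
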